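\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ER}{\mathcal{E}^{\mathrm{R}}}
\newcommand{\EX}{\mathcal{E}^{\mathrm{X}}}
\newcommand{\EtR}{\mathcal{E}^{\mathrm{tR}}}
\newcommand{\EiR}{\mathcal{E}^{\mathrm{iR}}}
\newcommand{\opi}{^{\mathrm{i}}}
\newcommand{\opt}{^{\mathrm{t}}}
\newcommand{\tX}{^{\mathrm{tX}}}

\title{Sharp universality of conformal prediction\\under the assumption of randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
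\maketitle

\begin{abstract}
  Vovk has shown that an e-predictor that is valid for IID data
  and ignores the order of its $n$ training examples
  can be made conformal at the price of a factor of $\e$, on average,
  in the e-values of false labels.
  This paper drops the condition on the order
  and replaces $\e$ by an explicit factor that depends on the data distribution
  and is always smaller.
  The new factor tends to 1 unless the false labels include impossible ones,
  and for noisy labels it is at most $1+\chi^2/(2n)+o(1/n)$,
  where $\chi^2$ is the divergence between false and true examples.
  These statements are optimal.
  For p-values the picture is different.
  We prove that a loss of order $\ln n$ cannot be avoided,
  find its leading constant for randomized predictors and noisy labels,
  and determine which bounds independent of $n$ are attainable.
  This answers two of Vovk's questions.
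\end{abstract}

\section{Introduction}
\label{sec:introduction}

Conformal predictors \cite{VGS} are usually applied to data that are assumed to be
independent and identically distributed (IID);
this is the assumption of \emph{randomness}.
Their validity, however, needs only exchangeability.
A \emph{randomness predictor} is required to be valid for IID data alone,
and so it has more freedom to reject false labels.
This paper is about how much that freedom is worth.

Nouretdinov, V'yugin, and Gammerman \cite{NVG} were the first to prove that it is worth little,
in which sense conformal prediction is universal.
Their bounds contain the unspecified constants typical of algorithmic randomness.
Explicit bounds were found by Vovk \cite{Vovk-review,Vovk},
and those in \cite{Vovk} are the strongest that we know of.
The main theorem there \cite[Theorem~5]{Vovk}
turns each randomness e-predictor $E$ that is \emph{train-invariant}
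(does not depend on the order of the training examples)
into a conformal e-predictor $E'$
such that the mean of $E/E'$ at a false label is at most $\e\approx2.72$.
Calibration then turns each train-invariant randomness p-predictor $P$
into a conformal p-predictor $P'$ whose p-values are at most of order $P^{1-\delta}$,
for a given $\delta\in(0,1)$.

These results leave three gaps.
First, the factor $\e$ is shown to be optimal by a degenerate example,
and this says nothing about the factor needed for a given data distribution.
Second, without train-invariance only the square root of $E/E'$ is controlled
\cite[Corollary~13]{Vovk}.
Third, there are no lower bounds for p-predictors;
\cite[Sect.~5]{Vovk} asks for such bounds
and for a connection between $P$ and $P'$ that bypasses e-values.

Our main result, Theorem~\ref{thm:main}, closes the first two gaps.
For every randomness e-predictor it bounds the mean of $E/E'$
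by an explicit number $\kappa_n(\Delta_n)<\e$,
where $\Delta_n\in[0,1]$ measures how different false examples are from true ones
at the sample size $n$.
For instance, in binary classification with $5\%$ label noise and $n=1000$,
the factor $2.72$ goes down to $1.011$.
Theorem~\ref{thm:optimal} gives matching lower bounds
that apply to every choice of $E'$.

The third gap is addressed by Theorems~\ref{thm:p}, \ref{thm:log}, and~\ref{thm:integral}.
Simply ranking the p-values of a train-invariant $P$
gives a conformal p-predictor that loses a factor of order $\ln n$ at most.
Our principal result about p-values is that this loss is real:
for some $P$, every conformal p-predictor suffers it with high probability
under some data distribution.
In particular, $\delta$ cannot be set to 0.
Table~\ref{tab:summary} compares the old and new upper bounds.

\begin{table}[bt]
  \begin{center}
  \renewcommand{\arraystretch}{1.25}
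  \begin{tabular}{lccc}
    ratio & \cite{Vovk}, train-invariant & \cite{Vovk}, general & this paper, general\\
    \hline
    $E/E'$ & $\e/\epsilon$ & $\e/\epsilon^2$ & $\kappa_n(\Delta_n)/\epsilon$\\
    $P'/P^{1-\delta}$ & $\e/(\delta\epsilon)$ & $\e/(\delta\epsilon^2)$
      & $\kappa_n(\Delta_n)/(\delta\epsilon)$\\
    $P'/P$ & & & $\kappa_n(\Delta_n)H_{n+1}/\epsilon$
  \end{tabular}
  \end{center}
  \caption{Upper bounds that hold at the false label with probability at least $1-\epsilon$
    in binary classification; $H_{n+1}$ is the harmonic number.}
  \label{tab:summary}
\end{table}

Randomness predictors that do improve on conformal ones are constructed in \cite{Vovk-IRP},
where it is observed that a gain of $\e$ is rare;
Remark~\ref{rem:rare} below is a statement of this kind for all randomness e-predictors.
The recent universality and optimality results of Tibshirani, Barber, and Ramdas \cite{TBR}
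concern the smaller class of predictors valid under exchangeability.
Related comparisons between permutation-based and IID-based inference
appear in \cite{HNW}, for divergences between mixtures,
and in \cite{Hao}, for $k$-sample e-tests in exponential families.

Section~\ref{sec:definitions} contains the definitions,
and Sect.~\ref{sec:results} the main results, first for e-values and then for p-values.
Section~\ref{sec:classification} treats classification,
including the lower bounds for p-values,
and Sect.~\ref{sec:conclusion} lists what remains open.
The longer proofs are in Appendix~\ref{app:proofs}.
The words ``increasing'' and ``decreasing'' are meant in the wide sense.

\section{Definitions}
\label{sec:definitions}

We keep the setting and terminology of \cite{Vovk}.
An \emph{example} $z=(x,y)$ is an element of $\mathbf{Z}:=\mathbf{X}\times\mathbf{Y}$,
where the \emph{object space} $\mathbf{X}$ and the \emph{label space} $\mathbf{Y}$
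are measurable spaces.
There are $n\ge1$ training examples, and $N:=n+1$.
A predictor is a measurable function on $\mathbf{Z}^N$.
Its value at $(z_1,\dots,z_n,(x_N,y))$ assesses $y$
as a label for the test object $x_N$.

A \emph{randomness e-predictor} (or \emph{e-variable}) is a predictor $E$
with values in $[0,\infty]$ satisfying $\int E\dd Q^N\le1$
for all probability measures $Q$ on $\mathbf{Z}$.
A \emph{randomness p-predictor} (or \emph{p-variable}) is a predictor $P$
with values in $[0,1]$ satisfying $Q^N(P\le\alpha)\le\alpha$
for all $Q$ and all $\alpha\in(0,1)$.
Taking as $Q$ the empirical measure of a data sequence,
we see that $E\le N^N$ and $P\ge N^{-N}$ everywhere.
Requiring the same inequalities for all exchangeable probability measures in place of $Q^N$
defines \emph{exchangeability} e- and p-predictors.
A \emph{randomized} p-predictor has a further argument $\tau$,
uniformly distributed on $[0,1]$ and independent of the data,
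and the probability in its definition is also over $\tau$.

A predictor is \emph{train-invariant} if it is symmetric in its first $n$ arguments,
and \emph{invariant} if it is symmetric in all $N$.
\emph{Conformal} predictors are the train-invariant exchangeability predictors
(see \cite[Sect.~2]{Vovk} for the relation to the usual definition).
We write $\ER$, $\EtR$, and $\EiR$ for the classes of all,
train-invariant, and invariant randomness e-predictors,
and $\EX$ for the class of exchangeability e-predictors.

For a nonnegative function $E$ on $\mathbf{Z}^N$,
let $E\opt$ be its average over the permutations of the first $n$ arguments
and $E\opi$ be its average over the permutations of all arguments.
Then $E\in\ER$ if and only if $E\opi\in\EiR$,
and $E\in\EX$ if and only if $E\opi\le1$.
Following \cite{Vovk}, we associate with $E\in\ER$ the conformal e-predictor
\[
  E\tX:=E\opt/E\opi,
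\]
set to 1 where $E\opi=0$.
In ratios $E/E'$ comparing two e-predictors, $0/0:=0$.

For $\mathbf{z}\in\mathbf{Z}^N$, let $\mathbf{z}^{(i)}$ be $\mathbf{z}$
with its $i$th and last elements interchanged.
Each train-invariant real-valued predictor $A$ determines the standard conformal p-predictor
\begin{equation}\label{eq:Pi}
  \Pi_A(\mathbf{z})
  :=
  \frac1N
  \bigl|\bigl\{
    i\in\{1,\dots,N\}\mid A(\mathbf{z}^{(i)})\ge A(\mathbf{z})
  \bigr\}\bigr|.
\end{equation}

Efficiency means large e-values, or small p-values, at false labels.
As in \cite{Vovk}, the label at which two predictors are compared
is drawn from $B(\cdot\mid z_N)$,
where $z_N$ is the true test example
and $B$ is a Markov kernel from $\mathbf{Z}$ to $\mathbf{Y}$.
Let $Q'$ be the distribution of $(x,y')$ when $(x,y)\sim Q$ and $y'\sim B(\cdot\mid x,y)$.
The predictors are thus evaluated at a sequence distributed as $Q^n\times Q'$.
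\emph{The symbols $\Prob$ and $\Expect$ always refer to $Q^n\times Q'$}
(and to $\tau$, if present).
The results of Sect.~\ref{sec:results} hold for any probability measure $Q'$ on $\mathbf{Z}$,
whether or not it comes from a kernel.

Let $s$ be the mass of the part of $Q'$ that is singular with respect to $Q$,
and let $L$ be the density of the remaining part.
Set $\chi^2:=\int(L-1)^2\dd Q$ if $s=0$ and $\chi^2:=\infty$ otherwise.
Our measure of the difference between $Q'$ and $Q$ is
\begin{equation}\label{eq:Delta}
  \Delta_n
  :=
  \sup
  \left\{
    \int\phi\dd Q'
    \Bigm|
    \phi\le1,\;
    \int\phi\dd Q=0,\;
    \int\phi^2\dd Q\le\frac1n
  \right\},
\end{equation}
where $\phi$ ranges over the bounded measurable functions on $\mathbf{Z}$.
For $v\in[0,1]$, set
\[
  \kappa_n(v)
  :=
  \max_{\lambda\in[0,1]}
  \left(1+\frac{\lambda}{n}\right)^n
  (1-\lambda+\lambda v),
  \qquad
  \kappa(v)
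  :=
  \begin{cases}
    (1-v)\e^{v/(1-v)} & \text{if $v\le1/2$}\\
    \e v & \text{if $v\ge1/2$}.
  \end{cases}
\]
The following elementary properties are checked in Sect.~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
  \textup{(a)}
  We have $s\le\Delta_n\le\min(1,\sqrt{\chi^2/n})$,
  and $\Delta_n\to s$ as $n\to\infty$ for fixed $Q$ and $Q'$.

  \textup{(b)}
  The function $\kappa_n$ increases from $1$ to $(1+1/n)^n$,
  is at most $\kappa$, and converges to $\kappa$ uniformly.
  Besides, $\kappa(v)\le1+2v^2$ for all $v$,
  and $\kappa(v)=1+v^2/2+O(v^3)$ as $v\to0$.
\end{lemma}

\section{Main results}
\label{sec:results}

\subsection{From randomness e-prediction to conformal e-prediction}
\label{subsec:e}

In the following theorem the conformal e-predictor $E\tX$
depends on neither $Q$ nor $Q'$; only the bound does.

\begin{theorem}\label{thm:main}
  For each randomness e-predictor $E$ and all probability measures $Q$ and $Q'$ on $\mathbf{Z}$,
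  \begin{equation}\label{eq:main}
    \Expect\frac{E}{E\tX}
    \le
    \kappa_n(\Delta_n)
    \le
    \min
    \left\{
      \left(1+\frac1n\right)^n,\;
      1+\frac{2\chi^2}{n}
    \right\}.
  \end{equation}
  In particular, for each Markov kernel $B$,
  \begin{equation}\label{eq:G}
    G(z_1,\dots,z_N)
    :=
    \left(1+\frac1n\right)^{-n}
    \int
    \frac{E(z_1,\dots,z_n,x_N,y)}{E\tX(z_1,\dots,z_n,x_N,y)}
    B(\mathrm{d}y\mid z_N)
  \end{equation}
  is a randomness e-variable.
\end{theorem}

Theorem~5 of \cite{Vovk} says that \eqref{eq:G} is a randomness e-variable
when the constant is $\e^{-1}$ and $E\tX$ is replaced by $E/E\opi$,
which is conformal if $E$ is train-invariant.
The integrand is then at most $E\opi$,
and so that theorem follows by applying \eqref{eq:G} to $E\opi$.
Corollary~13 of \cite{Vovk} follows from \eqref{eq:G} by Jensen's inequality.

The main content of Theorem~\ref{thm:main} is the first inequality in \eqref{eq:main}.
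If $Q'$ is absolutely continuous with respect to $Q$,
the mean of $E/E\tX$ is at most $1+o(1)$, uniformly over all randomness e-predictors.
The mean of $\ln(E/E\tX)$,
which is the loss under the logarithmic criterion of efficiency of \cite{Vovk-e},
is then at most $o(1)$.

Consider binary classification, $\mathbf{Y}=\{0,1\}$,
with $B$ replacing each label by the other one.
If both labels have conditional probability at least $\gamma>0$ given the object, then
\begin{equation}\label{eq:noise}
  \chi^2
  \le
  \frac{(1-2\gamma)^2}{\gamma(1-\gamma)}
  \le
  \frac1\gamma.
\end{equation}
For $\gamma=0.05$ and $n=1000$ we get $\Delta_n\le0.131$ and $\kappa_n(\Delta_n)<1.011$.
In regression with Gaussian noise,
if $B$ shifts the label by $d$ standard deviations, then $\chi^2=\exp(d^2)-1$.
Neither bound depends on the object space.

\begin{remark}\label{rem:rare}
  Theorem~\ref{thm:main} also has a consequence involving no kernel and no condition on $Q$.
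  For $\eta>0$, let $A$ be the set of $z\in\mathbf{Z}$
  for which the mean of $(E/E\tX)(z_1,\dots,z_n,z)$ over the training sequence
  is at least $1+\eta$.
  Then
  \[
    Q(A)\le\frac{2}{n\eta}.
  \]
  Indeed, if $Q(A)>0$, apply \eqref{eq:main} to $Q':=Q(\cdot\mid A)$,
  for which $\chi^2\le1/Q(A)$.
\end{remark}

The proof of Theorem~\ref{thm:main} (Sect.~\ref{app:main})
studies the function $g(z)$ obtained by averaging $E\opi(z_1,\dots,z_n,z)$
over the training sequence.
We use the validity of $E$ under two perturbations of $Q$.
Adding a small atom to $Q$, which refines the relabelling argument of \cite{Vovk},
bounds the maximum of $g$.
Reweighting $Q$ by $g$ itself bounds the variance of $g$.
Both bounds are expressed through the mean of $g$,
and together they say that a rescaled $g$ satisfies the constraints in \eqref{eq:Delta}.

To state the optimality of Theorem~\ref{thm:main}, define
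\[
  C_n
  :=
  \sup_{E\in\EtR}\;
  \inf_{E'\in\EX}
  \Expect\frac{E}{E'}.
\]
This is the best factor available when $E$ has to be train-invariant
and $E'$ may be any exchangeability e-predictor,
chosen with the knowledge of $Q$ and $Q'$.

\begin{theorem}\label{thm:optimal}
  For all $n$, $Q$, and $Q'$, we have $C_n=\sup_{E\in\ER}\Expect(E/E\tX)$ and
  \begin{equation}\label{eq:two-sided}
    \max
    \left\{
      \kappa_n(s),\;
      1+\frac{\bigl((\Delta_n-1/n)^+\bigr)^2}{165}
    \right\}
    \le
    C_n
    \le
    \kappa_n(\Delta_n)
    \le
    1+2\Delta_n^2.
  \end{equation}
  For fixed $Q$ and $Q'$, $C_n\to\kappa(s)$ as $n\to\infty$.
  If $\chi^2<\infty$, both $C_n$ and $\kappa_n(\Delta_n)$ are
  \begin{equation}\label{eq:asymptotics}
    1+\frac{\chi^2}{2n}+o\left(\frac1n\right).
  \end{equation}
\end{theorem}

The limiting factor is therefore 1 exactly when $Q'$ is absolutely continuous with respect to $Q$,
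and it is $\e$ exactly when the two measures are mutually singular.
If the label is a function of the object and $B$ changes it with probability $v$,
then $\Delta_n=s=v$, and so $C_n=\kappa_n(\Delta_n)$.
Hence the function $\kappa_n$ in \eqref{eq:main} cannot be decreased at any point, for any $n$.
Theorem~\ref{thm:optimal} is proved in Sect.~\ref{app:optimal}.

\subsection{From randomness p-prediction to conformal p-prediction}
\label{subsec:p}

A \emph{calibrator} is a decreasing function $f:(0,1]\to[0,\infty)$ with $\int_0^1f\le1$.
Since a p-variable $P$ is stochastically at least as large as a uniform random variable,
$f(P)$ is an e-variable (see \cite{VW}).
Let $H_N:=1+1/2+\dots+1/N$.

\begin{theorem}\label{thm:p}
  Let $P$ be a randomness p-predictor, $f$ be a calibrator, and $t\ge1$.
  \begin{itemize}
  \item[\textup{(a)}]
    There is a conformal p-predictor $P'$ such that, for all $Q$ and $Q'$,
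    \[
      \Expect\bigl(f(P)P'\bigr)\le\kappa_n(\Delta_n).
    \]
  \item[\textup{(b)}]
    There is a conformal p-predictor $P'$ such that, for all $Q$ and $Q'$,
    \[
      \Prob(P'\ge tP)\le\kappa_n(\Delta_n)\frac{H_N}{t}.
    \]
  \item[\textup{(c)}]
    There is a randomized conformal p-predictor $P'$ such that, for all $Q$ and $Q'$,
    \[
      \Prob(P'>tP)\le\kappa_n(\Delta_n)\frac{2+\ln(4N)}{4t}.
    \]
  \end{itemize}
  If $P$ is train-invariant, the single predictor $P':=\Pi_{-P}$
  satisfies \textup{(a)} and \textup{(b)} for all $f$ and $t$.
\end{theorem}

Part (a) with $f(p):=\delta p^{\delta-1}$ strengthens Corollaries~7 and~14 of \cite{Vovk}.
(With $\delta:=1/\ln N$, the former already gives a loss of order $\ln N$
for train-invariant $P$ and p-values above $1/N$, with the constant $\e^2$.)

The last sentence of the theorem is a direct connection of the kind asked for in \cite{Vovk}:
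we use $P$ itself as conformity measure.
In binary classification it implies that
\[
  \min
  \left\{
    1,\;
    \e H_N
    \frac{P(z_1,\dots,z_n,x_N,1-y_N)}{\Pi_{-P}(z_1,\dots,z_n,x_N,1-y_N)}
  \right\}
\]
is a randomness p-variable.
No e-values are left in the predictor or in this guarantee,
although they are used in the proof (Sect.~\ref{app:p}).

\section{Applications to classification and optimality for p-values}
\label{sec:classification}

For a finite label space we can control all labels at once.

\begin{corollary}\label{cor:classification}
  Let $2\le|\mathbf{Y}|<\infty$ and $E\in\ER$.
  Under any $Q^N$, the mean of
  \[
    \sum_{y\in\mathbf{Y}}
    \frac{E(z_1,\dots,z_n,x_N,y)}{E\tX(z_1,\dots,z_n,x_N,y)}
  \]
  is at most $\e(|\mathbf{Y}|-1)$.
  It is at most $|\mathbf{Y}|+2/(\gamma n)$
  if each label has conditional probability at least $\gamma>0$ given the object.
\end{corollary}

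\begin{proof}
  Let $B(\cdot\mid z)$ be uniform on $\mathbf{Y}$,
  so that the mean is at most $|\mathbf{Y}|\kappa_n(\Delta_n)$.
  Since $Q'\ge Q/|\mathbf{Y}|$, we have $\Delta_n\le1-1/|\mathbf{Y}|$,
  which gives the first bound.
  Under the condition for the second bound,
  $L\le1/(\gamma|\mathbf{Y}|)$ and $s=0$, and so $\chi^2\le1/(\gamma|\mathbf{Y}|)$.
\end{proof}

The bound for the same sum in \cite[Sect.~4]{Vovk} is $\e|\mathbf{Y}|$,
and it requires train-invariance.
The trivial predictor $E=1$ gives the sum $|\mathbf{Y}|$.

One might hope that, for noisy labels, the loss vanishes for p-values as it does for e-values.
The next two theorems show that it does not,
even when $P'$ is randomized and need not be train-invariant.
In both of them $\mathbf{X}=\{1,2,\dots\}$, $\mathbf{Y}=\{0,1\}$,
and $B$ replaces each label by the other one.

\begin{theorem}\label{thm:log}
  For each $q\in(0,1]$ there are train-invariant randomness p-predictors $P_n$,
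  one for each $n$, with the following property.
  For any $c\in(0,1)$ and any randomized exchangeability p-predictors $P'_n$,
  there are probability measures $Q_n$ on $\mathbf{Z}$ under which $\Delta_n\to0$ and
  \[
    \liminf_{n\to\infty}
    \Prob\left(P'_n>\frac{c\ln n}{q}P_n\right)
    \ge
    q(1-c).
  \]
\end{theorem}

For $q=1$ and a small $c$, a loss of order $\ln n$ occurs with probability close to~1.
For $c=1/2$ and $q=2\epsilon$, where $\epsilon\in(0,1/2]$, the loss exceeds
\[
  t=\frac{\ln n}{4\epsilon}
\]
with probability at least $\epsilon-o(1)$.
For this $t$ and $\Delta_n\to0$, the upper bound of Theorem~\ref{thm:p}(c) is $\epsilon+o(1)$.
That bound is thus asymptotically exact, including the constant $1/4$,
and the bound in Theorem~\ref{thm:p}(b) is then within a factor of $4+o(1)$ of the truth.

Our last result concerns bounds that do not involve $n$.

\begin{theorem}\label{thm:integral}
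  Let $f:(0,1]\to[0,\infty)$ be a decreasing function with $\int_0^1f=\infty$,
  and let $T>0$ and $\epsilon\in(0,1)$.
  For each sufficiently large $n$
  there is a train-invariant randomness p-predictor $P$ such that,
  for each randomized exchangeability p-predictor $P'$, some $Q$ satisfies
  \[
    \Prob\bigl(f(P)P'>T\bigr)\ge1-\epsilon.
  \]
\end{theorem}

Together with Theorem~\ref{thm:p}(a) and Markov's inequality, this gives a criterion.
For a decreasing $f$, a guarantee $P'=O(1/f(P))$
that holds with a fixed positive probability, uniformly in $n$, $P$, and $Q$,
is attainable if and only if $f$ is integrable.
For example, $P'=O(P(2+\ln(1/P))^2)$ is attainable,
whereas $P'=O(P(1+\ln(1/P)))$ is not.
In this sense the passage through e-values in \cite{Vovk} costs at most a constant factor.

Here is the idea behind both theorems.
The $N$ objects jointly reveal a noisy copy of their labels, and nothing else about the labels.
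The noise level $a_J$ is one of $m$ given numbers
and is selected by a checksum $J$ of the objects.
A false test label then looks like one of about $Na_J$ noisy labels,
and so an exchangeability p-predictor can rarely give it a p-value much below $a_J$.
A randomness p-predictor can do better,
because no IID distribution makes a given value of the checksum much more likely than $1/m$.
It can afford the p-value $(a_1+\dots+a_J)/m$,
which is far below $a_J$ when the $a_j$ grow geometrically.
The proofs are in Sects.~\ref{app:construction}--\ref{app:integral}.

\section{Conclusion}
\label{sec:conclusion}

The price of using only exchangeability is different for e-values and p-values.
For e-values it is a factor that tends to $\kappa(s)$,
and so to 1 whenever all false labels under consideration are possible.
For p-values it is of order $\ln n$ in the worst case.
Train-invariance is not needed for either statement.

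The following questions remain open:
\begin{itemize}
\item
  The constant in Theorem~\ref{thm:p}(c) has been shown to be exact only when $\Delta_n\to0$.
  In the worst case over $Q$ our upper and lower bounds differ by a factor of $\e$,
  and for deterministic p-predictors by a further factor of 4.
  What are the exact constants?
\item
  The distributions in Theorems~\ref{thm:log} and~\ref{thm:integral} depend on $n$
  and use very many objects.
  Does the logarithmic loss persist for a fixed finite example space?
\item
  For a predictor that is not train-invariant, $E\tX$ involves averaging over all permutations.
  Can the bound \eqref{eq:main} be attained by an efficiently computable conformal e-predictor?
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

We let $\mathbf{Z}_0$ denote a $Q$-null set carrying the singular part of $Q'$.

\subsection{Proof of Lemma~\ref{lem:basic}}
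\label{app:basic}

(a) Clearly $\Delta_n\le1$, and $\phi:=\ind_{\mathbf{Z}_0}$ shows that $\Delta_n\ge s$.
If $\phi$ satisfies the constraints in \eqref{eq:Delta} and $T\in[1,\infty]$, then
\[
  \int\phi\dd Q'
  \le
  s+\int(L-T)^+\dd Q+\int\phi\,(\min(L,T)-1)\dd Q.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:truncation}
  \Delta_n
  \le
  s+\int(L-T)^+\dd Q
  +\left(\frac1n\int(\min(L,T)-1)^2\dd Q\right)^{1/2}.
\end{equation}
Taking $T:=\infty$ gives $\Delta_n\le\sqrt{\chi^2/n}$.
Letting first $n\to\infty$ and then $T\to\infty$ gives $\Delta_n\to s$.

(b) The monotonicity and the end values of $\kappa_n$ are immediate.
The function $\e^{\lambda}(1-\lambda+\lambda v)$ attains its maximum over $[0,1]$
at $\lambda=\min(1,v/(1-v))$, and the maximum is $\kappa(v)$.
Since $(1+\lambda/n)^n\to\e^{\lambda}$ from below and uniformly on $[0,1]$,
the same is true of $\kappa_n\to\kappa$.
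On $[0,1/2]$ the derivative $\kappa'(v)=\frac{v}{1-v}\e^{v/(1-v)}=v+O(v^2)$
has nonnegative Taylor coefficients.
Therefore $(\kappa(v)-1)/v^2$ increases there from $1/2$ to $2\e-4<2$.
For $v\ge1/2$, we have $\e v\le2\sqrt2\,v\le1+2v^2$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Lemma~\ref{lem:basic}, it suffices to prove the first inequality in \eqref{eq:main}.
Set $F:=E\opi\in\EiR$.
The ratio $E/E\tX$ equals $FE/E\opt$ where $E\opt>0$ and vanishes elsewhere,
and so $(E/E\tX)\opt\le F$.
As $Q^n\times Q'$ is invariant under permutations of the training examples,
\begin{equation}\label{eq:reduction}
  \Expect\frac{E}{E\tX}
  \le
  \Expect F
  =
  \int g\dd Q',
  \qquad
  g(z):=\int F(z_1,\dots,z_n,z)\dd Q^n.
\end{equation}
Let $a:=\int g\dd Q\in[0,1]$.
By continuity, there is $\lambda\in[0,1]$ such that
\[
  a=(1-\lambda)b,
  \qquad\text{where}\quad
  b:=(1+\lambda/n)^n.
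\]

\emph{The maximum of $g$.}
For $z\in\mathbf{Z}$ and $w>0$, $(Q+w\delta_z)/(1+w)$ is a probability measure.
Expand its $N$th power and keep the terms containing $\delta_z$ at most once.
Since $F$ is nonnegative and invariant,
\[
  a+Nw\,g(z)
  \le
  \int F\dd(Q+w\delta_z)^N
  \le
  (1+w)^N.
\]
If $\lambda=0$, then $a=1$, and letting $w\to0$ gives $g\le1\le\kappa_n(\Delta_n)$,
which completes the proof.
Otherwise take $w:=\lambda/n$.
Then $(1+w)^N-a=b(w+\lambda)=Nwb$, and so $g\le b$ everywhere.
The bounded function
\[
  \phi:=\frac{g-a}{b-a}
\]
thus satisfies $\phi\le1$ and $\int\phi\dd Q=0$.

\emph{The variance of $g$.}
We claim that $\int\phi^2\dd Q\le1/n$.
If $\lambda=1$, then $a=0$ and $\phi=0$ $Q$-almost surely.
Suppose $\lambda\in(0,1)$, and set $h:=g/a$ and $\bar h:=b/a=1/(1-\lambda)$,
so that $0\le h\le\bar h$.
Let $W$ be the probability measure with density $F/a$ with respect to $Q^N$.
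Each of its $N$ marginals is the probability measure $hQ$ with density $h$ with respect to $Q$.
The validity of $F$ under $(hQ)^N$ and Jensen's inequality give
\[
  1
  \ge
  \int F\dd(hQ)^N
  =
  a\int\prod_{i=1}^N h(z_i)\dd W
  \ge
  a\exp\left(N\int h\ln h\dd Q\right).
\]
With $\psi(u):=u\ln u-u+1$, this reads
\begin{equation}\label{eq:entropy}
  \int\psi(h)\dd Q\le\frac1N\ln\frac1a.
\end{equation}
(For an indicator function $F$ this is a well-known entropy inequality; cf.\ \cite{Csiszar,IMR}.)

Put $\rho:=-\ln(1-\lambda)-\lambda\ge\lambda^2/2$.
Then $\psi(\bar h)=\bar h\rho$ and
\[
  \ln\frac1a
  =
  \rho+\lambda-n\ln\left(1+\frac{\lambda}{n}\right)
  \le
  \rho+\frac{\lambda^2}{2n}
  \le
  \frac{N}{n}\rho.
\]
By Taylor's formula,
\[
  \frac{\psi(u)}{(u-1)^2}=\int_0^1\frac{1-v}{1+v(u-1)}\dd v,
\]
which is decreasing in $u\ge0$.
Combining these facts with \eqref{eq:entropy},
\[
  \int\phi^2\dd Q
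  =
  \int\frac{(h-1)^2}{(\bar h-1)^2}\dd Q
  \le
  \int\frac{\psi(h)}{\psi(\bar h)}\dd Q
  \le
  \frac{\rho/n}{\bar h\rho}
  \le
  \frac1n.
\]

We have shown that $\phi$ satisfies all constraints in \eqref{eq:Delta}, whence
\[
  \int g\dd Q'
  \le
  a+(b-a)\Delta_n
  =
  b\,(1-\lambda+\lambda\Delta_n)
  \le
  \kappa_n(\Delta_n).
\]

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

\emph{Reduction to invariant e-variables.}
By \eqref{eq:reduction},
\begin{equation}\label{eq:chain}
  C_n
  \le
  \sup_{E\in\ER}\Expect\frac{E}{E\tX}
  \le
  \sup_{F\in\EiR}\Expect F.
\end{equation}
Let $\nu:=(Q+Q')^N$,
and let $M$ be the density of $Q^n\times Q'$ with respect to $\nu$,
chosen as a product of finite one-dimensional densities so that it is train-invariant.
Set $D:=M/M\opi$, with $D:=1$ where $M\opi=0$.
Then $D$ is train-invariant, $D\opi=1$, and $M=M\opi D$.
For $F\in\EiR$, the predictor $E:=FD$ satisfies $E\opi=F$, and so $E\in\EtR$.
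For any $E'\in\EX$, the inequality $D^2/E'\ge2D-E'$ gives
\[
  \Expect\frac{E}{E'}
  \ge
  \int FM\opi(2D-E')\dd\nu
  =
  \int FM\opi\bigl(2-(E')\opi\bigr)\dd\nu
  \ge
  \int FM\opi\dd\nu
  =
  \Expect F.
\]
Hence the three quantities in \eqref{eq:chain} coincide.
The upper bounds in \eqref{eq:two-sided} follow from Theorem~\ref{thm:main}
and Lemma~\ref{lem:basic}.

\emph{Product e-variables.}
Let $r_1,\dots,r_N$ be nonnegative measurable functions on $\mathbf{Z}$ summing to 1.
By the inequality between the arithmetic and geometric means,
$\prod_i(Nr_i(z_i))$ is a randomness e-variable;
e-variables of this kind are used in \cite{TLG}.
Taking its average over all permutations as $F$, we obtain
\begin{equation}\label{eq:product}
  C_n
  \ge
  \sum_{i=1}^N
  \left(\int r_i\dd Q'\right)
  \prod_{j\ne i}w_j,
  \qquad
  w_j:=N\int r_j\dd Q.
\end{equation}
Let $\lambda\in[0,1]$.
On $\mathbf{Z}_0$ set $r_1:=1$ and $r_i:=0$ for $i\ge2$.
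Elsewhere set $r_1:=(1-\lambda)/N$ and $r_i:=(1+\lambda/n)/N$ for $i\ge2$.
The sum in \eqref{eq:product} becomes
$(1+\lambda/n)^n(s+(1-s)(1-\lambda))$.
This proves $C_n\ge\kappa_n(s)$,
and $C_n\to\kappa(s)$ now follows from Lemma~\ref{lem:basic}.

\emph{Stratifying by the likelihood ratio.}
Let $\ell$ be the decreasing function on $(0,1)$
whose distribution under the Lebesgue measure is that of $L-1$ under $Q$.
The function
\[
  \Psi(u):=s+\int_0^u\ell,
  \qquad
  u\in[0,1],
\]
is concave and satisfies $\Psi(0)=s$ and $\Psi(1)=0$; therefore, it is nonnegative.
Let $R_u$ be the Neyman--Pearson test of size $u$:
it equals 1 on $\mathbf{Z}_0$, and elsewhere $R_u(z)$ is the probability that
$Q(L>L(z))+\tau Q(L=L(z))\le u$ for a uniform $\tau\in[0,1]$.
Then $R_u$ increases with $u$, $R_1=1$, and
\[
  \int R_u\dd Q=u,
  \qquad
  \int R_u\dd Q'=u+\Psi(u).
\]
Set $d_1:=\Psi(1/N)$ and $d_i:=\Psi(i/N)-\Psi((i-1)/N)$ for $i=2,\dots,N$.
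The $d_i$ are decreasing and sum to 0,
and the numbers $d_i+1/N$ form a probability vector.
In particular, $0\le d_1<1$, $d_N\ge-1/N$, and $\|d\|^2:=\sum_id_i^2\le1$.

For $\theta\in(0,1]$, put $w_i:=1-\theta d_i$ and $u_i:=(w_1+\dots+w_i)/N$.
The $w_i$ are positive, increasing, and sum to $N$,
and so $w_1i/N\le u_i\le i/N$.
Concavity gives $\Psi(u_i)\ge w_1\Psi(i/N)$.
Take $r_1:=R_{u_1}$ and $r_i:=R_{u_i}-R_{u_{i-1}}$ for $i\ge2$,
so that $N\int r_i\dd Q=w_i$, as in \eqref{eq:product}.
Write $V:=\sum_id_i^2/w_i$.
From $1/w_i=1+\theta d_i/w_i$ we get $\sum_id_i/w_i=\theta V$.
Summing by parts twice,
\begin{align*}
  \sum_{i=1}^N\frac{1}{w_i}\int r_i\dd Q'
  &=
  1+\sum_{i=1}^n\Psi(u_i)\left(\frac1{w_i}-\frac1{w_{i+1}}\right)\\
  &\ge
  1+w_1\sum_{i=1}^n\Psi(i/N)\left(\frac1{w_i}-\frac1{w_{i+1}}\right)
  =
  1+w_1\sum_{i=1}^N\frac{d_i}{w_i}.
\end{align*}
Thus \eqref{eq:product} implies
\begin{equation}\label{eq:strata}
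  C_n\ge(1+w_1\theta V)\prod_{i=1}^Nw_i.
\end{equation}

\emph{The remaining bound in \eqref{eq:two-sided}.}
Take $\theta:=1/4$.
Then $3/4\le w_i\le9/8$, and so $\frac89\|d\|^2\le V\le\frac43$.
Also, $\sum_i\ln w_i\ge\sum_i(1-1/w_i)=-\theta^2V$.
By \eqref{eq:strata},
\begin{equation}\label{eq:d}
  C_n
  \ge
  \left(1+\frac{3V}{16}\right)\left(1-\frac{V}{16}\right)
  \ge
  1+\frac{7V}{64}
  \ge
  1+\frac{7}{72}\|d\|^2.
\end{equation}
To compare $\|d\|$ with $\Delta_n$, use \eqref{eq:truncation} with $T:=1+Nd_1$.
The set $\{\ell>Nd_1\}$ is an interval, perhaps empty, from $0$ to some $v\le1/N$.
Concavity and $\Psi(1)=0$ imply $\Psi(1/N)\ge(1-1/N)\Psi(v)$, whence
\[
  s+\int_0^1(\ell-Nd_1)^+\le\Psi(v)\le2d_1.
\]
Now split $(0,1)$ into $N$ intervals of equal length.
The function $\min(\ell,Nd_1)$ is at most $Nd_1$ on the first interval
and at most $Nd_{i-1}$ on the $i$th for $i\ge2$.
It is at least $Nd_{i+1}$ on the $i$th interval for $i\le n$
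and at least $-1$ on the last.
Treating its positive and negative parts separately, we get
\[
  \frac1n\int_0^1\min(\ell,Nd_1)^2
  \le
  \frac{Nd_1^2+N\|d\|^2+1/N}{n}
  \le
  4\|d\|^2+\frac1{n^2}.
\]
Therefore $\Delta_n\le4\|d\|+1/n$.
Since $7/(72\cdot16)>1/165$, \eqref{eq:d} completes the proof of \eqref{eq:two-sided}.

\emph{Asymptotics.}
Suppose $\chi^2<\infty$, so that $s=0$ and $\int_0^1\ell^2=\chi^2$.
The step function with values $Nd_i$ is obtained by averaging $\ell$ over the $N$ intervals,
and so it converges to $\ell$ in $L^2$.
Hence $N\|d\|^2\to\chi^2$.
For $\theta:=1$ we have $w_1V=\|d\|^2+O(\|d\|^3)$
and $\sum_i\ln w_i=-\|d\|^2/2+O(\|d\|^3)$.
By \eqref{eq:strata}, $C_n$ is at least \eqref{eq:asymptotics}.
In the other direction,
$C_n\le\kappa_n(\Delta_n)\le\kappa(\sqrt{\chi^2/n})=1+\chi^2/(2n)+o(1/n)$
by Lemma~\ref{lem:basic}.

\subsection{Proof of Theorem~\ref{thm:p}}
\label{app:p}

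(a) Set $E:=f(P)\in\ER$ and $P':=\Pi_{E\opt}$.
By \eqref{eq:Pi},
\[
  E\opi(\mathbf{z})
  =
  \frac1N\sum_{i=1}^NE\opt(\mathbf{z}^{(i)})
  \ge
  P'(\mathbf{z})E\opt(\mathbf{z}).
\]
Hence $f(P)P'\le E/E\tX$ (both sides vanish where $E\opt=0$),
and Theorem~\ref{thm:main} applies.
If $P$ is train-invariant, then $E\opt=f(P)$,
and $\Pi_{-P}\le\Pi_{f(P)}$ because $f$ is decreasing.

(b) We use a version of the grid harmonic calibrator of \cite{VWW},
which corresponds to Hommel's inequality \cite{Hommel}:
\[
  f(p):=\frac{t}{H_N}\,\frac{N}{\lceil Ntp\rceil}\,\ind_{\{p\le1/t\}}.
\]
It integrates to 1.
Let $P'$ be as in (a), or $P':=\Pi_{-P}$ for a train-invariant $P$.
If $P'\ge tP$, then $P\le1/t$ and the integer $NP'$ is at least $\lceil NtP\rceil$,
so that $f(P)P'\ge t/H_N$.
It remains to apply (a) and Markov's inequality.

(c) Set $p_0:=1/(4Nt)$ and $c:=1/(1+\ln(4N))$.
Part (a) for the calibrator $\ind_{(0,p_0]}/p_0$,
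together with the fact that \eqref{eq:Pi} is at least $1/N$, gives
\begin{equation}\label{eq:small}
  \Prob(P\le p_0)\le\kappa_n(\Delta_n)Np_0=\frac{\kappa_n(\Delta_n)}{4t}.
\end{equation}
The function $f(p):=c\,\ind_{\{p\le1/t\}}/\max(p,p_0)$ is also a calibrator.
Let $E:=f(P)$, $\Lambda:=E/E\tX$, and $P':=\min(1,\tau/E\tX)$,
with $P':=1$ where $E\tX=0$.
For $\alpha\in(0,1)$, the conditional probability of $P'\le\alpha$ given the data
is at most $\alpha E\tX$,
and so $P'$ is a randomized conformal p-predictor
(this is the randomized Markov inequality of \cite{RM}).
If $P'>tP$ and $P>p_0$, then $E=c/P$ and $\tau\Lambda>ct$.
Since $(1-1/u)^+\le u/4$ for $u>0$,
\[
  \Prob(P'>tP,\;P>p_0)
  \le
  \Prob(\tau\Lambda>ct)
  \le
  \frac{\Expect\Lambda}{4ct}
  \le
  \kappa_n(\Delta_n)\frac{1+\ln(4N)}{4t}.
\]
Adding \eqref{eq:small} completes the proof.

\subsection{A construction for Theorems~\ref{thm:log} and~\ref{thm:integral}}
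\label{app:construction}

From now on $\mathbf{X}$, $\mathbf{Y}$, and $B$ are as in those two theorems.
The checksum below is adapted from the proof of \cite[Theorem~9]{Vovk},
where it is applied to labels.
We combine it with the standard additive form of secret sharing (cf.\ \cite{Shamir}).

\begin{lemma}\label{lem:construction}
  Let a positive integer $m\le\sqrt N$ and numbers $a_1,\dots,a_m\in(0,1/2)$ depend on $n$
  in such a way that $n\gamma\to\infty$, where $\gamma:=\min_ja_j$.
  For large $n$ there are disjoint sets $A_1,\dots,A_m\subseteq\mathbf{Z}^N$
  with train-invariant indicators
  and a probability distribution $\mu$ on finitely many measures $Q$,
  each having $\chi^2\le1/\gamma$, such that
  \begin{align}
    \sup_QQ^N(A_j)
    &\le
    (1+o(1))\frac{a_j}{m},
    \label{eq:valid}\\
    \int\Prob\bigl(A_j\cap\{P'>ca_j\}\bigr)\,\mu(\mathrm{d}Q)
    &\ge
    \frac{1-c-a_j-o(1)}{m}.
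    \label{eq:hard}
  \end{align}
  The supremum is over all probability measures on $\mathbf{Z}$,
  and the $o(1)$ terms are uniform in $j$, $c\in(0,1)$,
  and the randomized exchangeability p-predictor $P'$.
\end{lemma}

\begin{proof}
  \emph{The objects.}
  Call the elements of $\{1,\dots,mN^3\}$ \emph{names}.
  A set $S$ of $N$ names is \emph{balanced}
  if it contains at least $N/(2m)$ elements of each residue class modulo $m$.
  Its \emph{checksum} $J(S)\in\{1,\dots,m\}$ is congruent to $\sum_{u\in S}u$ modulo $m$.
  An object will consist of a name $u$ and, for each balanced $S\ni u$,
  a \emph{share} $r_{S,u}\in\{0,1\}^S$.
  There are finitely many such objects.
  We encode them by elements of $\mathbf{X}$
  and read every other element of $\mathbf{X}$ as one fixed object of this form.
  Labels and binary vectors are added modulo 2, which is denoted by $\oplus$.

  \emph{The sets $A_j$.}
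  Let $\Omega_j$ be the set of data sequences whose names $u_1,\dots,u_N$ are distinct
  and form a balanced set $S$ with $J(S)=j$.
  For such a sequence define the \emph{hint} $h$ and the \emph{residuals} $\xi_i$ by
  \[
    h:=r_{S,u_1}\oplus\dots\oplus r_{S,u_N}\in\{0,1\}^S,
    \qquad
    \xi_i:=y_i\oplus h(u_i).
  \]
  Set $\eta:=(n\gamma)^{-1/4}$.
  Let $A_j$ consist of the sequences in $\Omega_j$ for which $\xi_N=1$
  and at most $(1+\eta)Na_j$ residuals are equal to 1.
  These sets are disjoint and have train-invariant indicators.

  \emph{Proof of \eqref{eq:valid}.}
  Permuting a sequence in $\Omega_j$ permutes its residuals.
  Therefore,
  \[
    Q^N(A_j)\le(1+\eta)a_j\,Q^N(\Omega_j).
  \]
  Let $\pi$ be the distribution of the name modulo $m$ under $Q$.
  If some residue has $\pi$-probability below $1/(2m^2)$,
  Markov's inequality for the number of its occurrences gives $Q^N(\Omega_j)\le1/m$.
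  Otherwise, $\pi$ is a mixture in which the uniform distribution has weight $1/(2m)$.
  The sum of $N$ independent residues is uniform
  given that at least one of them is drawn from this component.
  In both cases,
  \[
    Q^N(\Omega_j)\le\frac1m+\e^{-N/(2m)}=\frac{1+o(1)}{m},
  \]
  where we used $m\le\sqrt N$.

  \emph{The distribution $\mu$.}
  Give each name $u$ a uniformly random bit $y^*(u)$.
  For each balanced $S$, let $\zeta_S\in\{0,1\}^S$ have Bernoulli components
  with parameter $(a_{J(S)}-\gamma)/(1-2\gamma)$.
  All these bits are independent.
  Put $h_S:=y^*|_S\oplus\zeta_S$.
  Next, independently for different $S$, choose $(r_{S,u})_{u\in S}$
  uniformly among the families of shares whose sum is $h_S$.
  Each name $u$ now has an object, $(u,(r_{S,u})_{S\ni u})$.
  These choices determine $Q$:
  it draws a name $u$ uniformly
  and outputs its object together with the label $y^*(u)$,
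  flipped with probability $\gamma$.
  Let $\mu$ be the distribution of $Q$.
  The bound $\chi^2\le1/\gamma$ is \eqref{eq:noise}.

  \emph{Proof of \eqref{eq:hard}.}
  Generate $Q$ from $\mu$ and then the true data sequence from $Q^N$.
  The names are IID, uniform, and independent of the choices defining $Q$.
  Their sum is uniform modulo $m$.
  They fail to be distinct with probability at most $1/(2mN)$.
  By Chernoff's bound, some residue occurs fewer than $N/(2m)$ times
  with probability at most $m\e^{-N/(8m)}$.
  So $\Omega_j$ has probability at least $(1-o(1))/m$.

  Fix a balanced $S$ with $J(S)=j$,
  and let $R$ be the conditional distribution of the true data sequence
  given that its set of names is $S$.
  It is exchangeable,
  being a mixture of IID measures conditioned on a permutation-invariant event.
  We claim that under $R$, given the objects,
  the residuals are independent Bernoulli variables with parameter $a_j$.

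  To see this, fix the order of the names.
  For each balanced $S'\ne S$, at least one share of $h_{S'}$ is absent from the $N$ objects.
  The shares of such sets that are present are therefore uniform
  and jointly independent of $y^*$, $\zeta_S$, and the shares of $h_S$.
  The shares of $h_S$ depend on $(y^*,\zeta_S)$ only through $h_S$,
  and $h_S$ is independent of $\zeta_S$ because $y^*|_S$ is uniform.
  So the objects are independent of $\zeta_S$.
  The hint is $h_S$, and hence $\xi_i$ is the sum modulo 2 of $\zeta_S(u_i)$
  and the independent label noise of the $i$th example.
  This sum is Bernoulli with parameter
  $\gamma+(1-2\gamma)(a_j-\gamma)/(1-2\gamma)=a_j$, and the claim follows.

  Let $R'$ be the image of $R$ under flipping the last label.
  The flip changes $\xi_N$ and leaves the objects and the other residuals intact.
  By the claim,
  \[
    R'\le\frac{1-a_j}{a_j}R\le\frac{1}{a_j}R.
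  \]
  As $P'$ is valid under $R$, the event $P'\le ca_j$
  has probability at most $c$ under $R'$ (and a uniform $\tau$).
  Under $R'$ we also have $\xi_N=1$ with probability $1-a_j$.
  The number of 1s among the other residuals is binomial with parameters $n$ and $a_j$.
  By Chebyshev's inequality,
  \[
    R'(A_j)
    \ge
    1-a_j-\frac{na_j}{(\eta na_j-1)^2}
    =
    1-a_j-o(1),
  \]
  since $\eta^2na_j\ge\sqrt{n\gamma}\to\infty$.
  Subtracting $c$ and averaging over $S$ gives \eqref{eq:hard}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\label{app:log}

We only need to define $P_n$ for large $n$.
Set
\[
  l:=\lceil\ln^2n\rceil,
  \qquad
  m:=\lceil l/q\rceil,
  \qquad
  \beta:=\frac{\ln n-2\ln\ln n}{l},
  \qquad
  a_j:=\frac{\ln n}{n}\,\e^{\beta\min(j,l)}.
\]
Then $(\ln n)/n\le a_j\le1/\ln n$, and Lemma~\ref{lem:construction} applies.
Since $\beta\to0$ and $m\beta\sim(\ln n)/q$, \eqref{eq:valid} gives,
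uniformly in $j\le l$,
\[
  p_j
  :=
  \sum_{i=1}^j\sup_QQ^N(A_i)
  \le
  \frac{(1+o(1))\,a_j}{m(1-\e^{-\beta})}
  =
  (1+o(1))\frac{qa_j}{\ln n}.
\]
Let $P_n:=p_j$ on $A_j$ for $j\le l$, and $P_n:=1$ elsewhere.
For $\alpha<1$, the set $\{P_n\le\alpha\}$ is either empty
or equal to $A_1\cup\dots\cup A_j$ for some $j$ with $p_j\le\alpha$.
So $P_n$ is a train-invariant randomness p-predictor.

Fix $c'\in(c,1)$.
For large $n$ we have $(c\ln n)p_j/q\le c'a_j$ for all $j\le l$.
Summing \eqref{eq:hard}, with $c'$ in place of $c$, over $j\le l$, we obtain
\[
  \int\Prob\left(P'_n>\frac{c\ln n}{q}P_n\right)\mu(\mathrm{d}Q)
  \ge
  \frac lm(1-c'-o(1))
  \to
  q(1-c').
\]
Let $Q_n$ maximize the integrand over the support of $\mu$, and let $c'\downarrow c$.
Finally, $\Delta_n\le(n\gamma)^{-1/2}\le(\ln n)^{-1/2}$ under $Q_n$.

\subsection{Proof of Theorem~\ref{thm:integral}}
\label{app:integral}

Set $c:=\epsilon/2$ and $I:=2T/c$.
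As $f$ is decreasing and not integrable,
we can choose $p^*\in(0,1)$ with $f(p^*)\ge I/c$
and then $p_*\in(0,p^*)$ with $\int_{p_*}^{p^*}f=I$.
Fix an integer $m\ge1/p_*$ and points $p_*=p_0<p_1<\dots<p_m=p^*$
such that the integral of $f$ over each $[p_{j-1},p_j]$ is $I/m$.
The monotonicity of $f$ gives
\[
  p_j-p_{j-1}\le\frac cm\le p_0,
  \qquad
  f(p_{j-1})(p_j-p_{j-1})\ge\frac Im.
\]
Apply Lemma~\ref{lem:construction} to the numbers $a_j:=m(p_j-p_{j-1})/2\le c/2$,
which do not depend on $n$.
Let $P:=p_{j-1}$ on $A_j$ for $j=1,\dots,m$, and $P:=1$ elsewhere.
For large $n$ and every $Q$, \eqref{eq:valid} gives $Q^N(A_j)\le p_j-p_{j-1}$, and so
\[
  Q^N(P\le p_{j-1})\le p_j-p_0\le p_{j-1}.
\]
Thus $P$ is a train-invariant randomness p-predictor.
On $A_j\cap\{P'>ca_j\}$ we have
$f(P)P'>cf(p_{j-1})a_j\ge cI/2=T$.
Summing \eqref{eq:hard} over $j$,
\[
  \int\Prob\bigl(f(P)P'>T\bigr)\,\mu(\mathrm{d}Q)
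  \ge
  1-\frac{3c}{2}-o(1)
  \ge
  1-\epsilon
\]
for large $n$, uniformly in $P'$.
Some $Q$ in the support of $\mu$ therefore has the required property.

\end{document}
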